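# The Worst-Case Precision of Linear Fits with Small Normalization Uncertainties, and an Exactly Unbiased Method that Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract**

Global fits commonly treat normalization uncertainties by the $t_0$-method, which imitates an ideal fit whose covariance matrix is evaluated at the unknown true theory. We determine how closely this ideal can be approached for linear theories with Gaussian additive errors. Let each experiment have a normalization uncertainty of at most $s$ and constrain at most $d$ combinations of parameters, and put $x=s\sqrt{d/2}$. We show that as $s\to0$ at fixed $x$, no method can guarantee a mean square error below $(1+x)^2/(1+2x)$ times the ideal variance. We then construct a non-iterative Monte Carlo method which attains this factor and estimates its own variance consistently, for a fixed number of experiments whose normalizations have known, light-tailed distributions confined to $\pm50\%$. Unlike the $t_0$-method, it is exactly unbiased at finite uncertainties. The construction also gives exactly unbiased fits for untruncated Gaussian normalizations and for general bounded positive multiplicative errors of known distribution.

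## 1 Introduction

Parton distribution functions (PDFs), like nuclear cross sections and hadronic form factors, are determined by combining many experiments, each with an uncertain overall normalization. The covariance matrix of such data depends on the quantities being measured. The optimal weights of the fit are therefore unknown, and estimating them from the data correlates them with the errors they are meant to average.

Using the measured values in the covariance matrix gives the d'Agostini bias [2], known in nuclear physics as Peelle's Pertinent Puzzle [3]. The NNPDF Collaboration showed that fitting the normalizations with a penalty also leaves a bias when several experiments are combined [1]. They proposed the $t_0$-method, in which the covariance matrix is evaluated on a previous fit and the procedure is iterated. A similar iteration appears in Ref. [4], and its fixed point is a quasi-likelihood estimator [5].

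The aim of Ref. [1] was a fit which has no bias, weights the experiments correctly and gives faithful errors. Bias was tested there through the treatment of measurements with equal uncertainties. In the statistician's sense, simulations show that the iteration leaves a residual bias [6]. Further effects of data-dependent covariance matrices are studied in Ref. [7]. To our knowledge it has remained open whether the bias can be removed exactly without losing the correct weighting, and whether the precision of the correctly weighted fit is attainable at all when there are many parameters.

Here we answer both questions for linear theories with Gaussian additive errors. With $s$, $d$ and $x$ as in the abstract, the worst-case cost in variance of not knowing the true covariance matrix is the factor

$$\rho(x)=\frac{(1+x)^2}{1+2x}.\tag{1}$$

This holds as $s\to0$ with $x$ and the number of experiments (at least two) fixed, for the class of bounded normalization distributions defined in Sect. 2. No estimator does better, even if it is allowed to be biased, and an exactly unbiased estimator attains the factor.

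The estimator generates each Monte Carlo replica as a pair of twins. One twin sets the weights and the other is fitted. For additive Gaussian noise of known covariance, and for several exponential families, such pairs are known as data fission or recorruption [8]. Unknown covariances obstruct the Gaussian construction [9], and here the covariance is unknown. Our multiplicative step uses an exchange symmetry like that of Ref. [10], and related identities for purely multiplicative noise appear in Ref. [11]. The mechanism behind Eq. (1) is the incidental parameter effect familiar from regression with many weak instruments [12].

The paper is arranged as follows. Sect. 2 defines the model and the ideal fit. In Sect. 3 we solve two examples which show where the $t_0$-method falls short of the ideal. In Sect. 4 we prove that the loss (1) cannot be avoided. Twin replicas are constructed in Sect. 5. In Sect. 6 we give two choices of weights: a simple one, nearly ideal for any number of experiments when $x$ is small, and a refined one which attains Eq. (1). Sect. 7 discusses the implications for PDF fits.

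## 2 Fits with Normalization Uncertainties

### 2.1 The model

Experiment $k=1,\dots,K$ reports a vector

$$m_k=N_kt_k+\epsilon_k,\qquad t_k=X_k\theta,\qquad\theta\in\mathbb R^p.\tag{2}$$

Symbols without the index $k$ denote stacked vectors and matrices, and the known matrix $X$ has rank $p$. All the $N_k$ and $\epsilon_k$ are independent.

The errors $\epsilon_k$ are centred Gaussians with known nonsingular covariance, which we transform to the unit matrix. The components of $m_k$ orthogonal to the range of $X_k$ are then independent pure noise, and we discard them. Thus $m_k$ has $d_k=\operatorname{rank}X_k$ components.

The normalizations $N_k=1+s_k\xi_k$ have known distributions, and $\xi_k$ has mean zero and variance one. We put $s=\max s_k>0$, $d=\max d_k$ and $x=s\sqrt{d/2}$. We call the normalizations *regular* if

$$|N_k-1|\le\tfrac12,\qquad \mathrm E\,e^{|\xi_k|}\le4 .$$

A narrow Gaussian truncated at $\pm50\%$ is regular.

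### 2.2 The ideal fit

For a data vector $y$, let $[y]$ be the matrix with $K$ columns whose $k$th column is $y_k$ padded with zeros. Put $S=\operatorname{diag}(s_k)$ and $U=[t]S$. The covariance matrix of $m$ is

$$V=1+UU^T,\qquad\text{with blocks}\quad V_k=1+s_k^2t_kt_k^T .$$

This is the $t_0$ covariance matrix of Ref. [1], with $t_0$ equal to the truth. We call the least squares fit $\theta^*$ that uses $V$ the *ideal fit*.

Fix a prediction $c^T\theta$ with $c\ne0$. Then $c^T\theta^*=a^{*T}m$, where $a^*$ minimizes

$$\|a\|_V^2=|a|^2+|U^Ta|^2\qquad\text{subject to}\quad X^Ta=c .$$

The minimum is the ideal variance $\sigma_*^2$.

Let $\Pi$ be the orthogonal projector onto the range of $X$, and let $P=1-\Pi$. For $\alpha\ge1$ define

$$a^0=X(X^TX)^{-1}c,\quad H=U^TPU,\quad b=U^Ta^0,\quad\beta=(\alpha+H)^{-1}b,\quad\bar a=a^0-PU\beta.\tag{3}$$

The $K\times K$ matrix $H$ measures how well the overlaps between experiments constrain their relative normalizations. We have

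$$U^T\bar a=\alpha\beta,\qquad|\bar a|^2=|a^0|^2+\beta^TH\beta.\tag{4}$$

For $\alpha=1$ this gives $PV\bar a=0$, so that $\bar a=a^*$ and

$$\sigma_*^2=|a^0|^2+b^T(1+H)^{-1}b.\tag{5}$$

## 3 The $t_0$-Method

At convergence the $t_0$-method solves $X^TV^{-1}(m-t)=0$, with both $t$ and $V$ evaluated at the fitted parameters. We show that with one parameter it has a small bias, while with many parameters its variance can be far from both the ideal and the quoted value.

### 3.1 One parameter

Take two measurements of a quantity with true value 1, each with additive error $\Delta$ in the original units. Let $s_1=0$, and let $N_2$ be Gaussian with $s_2=\Delta$. The fitted value solves

$$T=m_1+\frac{r}{2+T^2},\qquad r=m_2-m_1 .$$

The variables $r$ and $y=m_1+r/3-1$ are independent centred Gaussians, with variances $3\Delta^2$ and $2\Delta^2/3$. With $g(y)=[2+(1+y)^2]^{-1}-\frac13$, the equation becomes $T-1=y+r\,g(T-1)$.

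Every solution lies between $m_1$ and $m_2$, so the event $|r|>1$ contributes negligibly to the mean. Otherwise the solution is unique, and Lagrange inversion gives

$$T-1=y+rg(y)+\tfrac12r^2(g^2)'(y)+\tfrac16r^3(g^3)''(y)+O(|y|^5+|r|^5).$$

Since $g'(0)=-2/9$ and $g''(0)=2/27$,

$$\mathrm E[T]=1-\tfrac4{81}\Delta^4+O(\Delta^5).\tag{6}$$

This bias is very small, but it does not average away. For the sum of $n$ such quantities, independently measured, the bias grows as $n$ and the standard deviation only as $\sqrt n$.

### 3.2 Many parameters

Now take two experiments with $s_1=s_2=s$. Each measures one quantity of its own and a common vector $\tau\in\mathbb R^{d-1}$:

$$t_k=(\varphi_k,\tau),\qquad m_k=(y_k,u_k).\tag{7}$$

We wish to predict $\varphi_1-\varphi_2$. The matrix $H$ has eigenvalue $s^2|\tau|^2$ along $(1,-1)$ and zero along $(1,1)$, and $b=s(\varphi_1,-\varphi_2)$. Hence

$$\sigma_*^2=2+\frac{s^2}2(\varphi_1-\varphi_2)^2+\frac{s^2(\varphi_1+\varphi_2)^2}{2(1+s^2|\tau|^2)}.\tag{8}$$

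The $t_0$ equations can be solved exactly. At the fitted point put $r=V^{-1}(m-t)$ and $\lambda_k=s^2t_k^Tr_k$, so that $r_k=m_k-(1+\lambda_k)t_k$. The condition $X^Tr=0$ implies $\lambda_1=-\lambda_2\equiv\lambda$, and then

$$\hat\tau=\frac{u_1+u_2}2,\qquad\lambda=\frac{s^2(|u_1|^2-|u_2|^2)}{4(1+s^2|\hat\tau|^2)},\qquad\hat\varphi_{1,2}=\frac{y_{1,2}}{1\pm\lambda}.$$

Take Gaussian normalizations and $\varphi_1=\varphi_2=\varphi$. Let $s\to0$ at fixed $x$, with $s\varphi\to\infty$ and $s^2|\tau|^2\to h$. Then $s^2|\hat\tau|^2\to h+x^2$ in probability, and by the central limit theorem

$$\frac{\sqrt2\,\lambda}{s}\to\frac{hZ_1+\sqrt{h+x^2}\,Z_2}{1+h+x^2},\qquad\frac{\hat\varphi_1-\hat\varphi_2}{\sqrt2\,s\varphi}\to\frac{(1+x^2)Z_1-\sqrt{h+x^2}\,Z_2}{1+h+x^2}.$$

Here $Z_1=(\xi_1-\xi_2)/\sqrt2$ and $Z_2$ are independent standard Gaussians.

The Hessian variance quoted by the fit is Eq. (8) at the fitted parameters. In units of $2s^2\varphi^2$, the limiting variances are therefore

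$$\text{actual: }\frac{(1+x^2)^2+h+x^2}{(1+h+x^2)^2},\qquad\text{ideal: }\frac1{1+h},\qquad\text{quoted: }\frac1{1+h+x^2}.\tag{9}$$

The fit treats the noise absorbed into $\hat\tau$ as if it were information on the relative normalization. At $x=h=1$ the actual variance is twice the quoted one. For $h=x^2$ and large $x$ it exceeds the ideal variance by a factor of about $x^2/4$.

## 4 A Limit on All Methods

We now show that part of this loss is unavoidable. We take both normalizations to be Gaussian, or both to have the tapered Gaussian density

$$f(N)\propto\cos^2\!\big(\pi(N-1)\big)\,e^{-(N-1)^2/2\tilde s^2},\qquad|N-1|\le\tfrac12,$$

with $\tilde s$ adjusted to give variance $s^2$. For small $s$ the tapered density is regular, and $\tilde s/s\to1$.

**Theorem 1.** *In the model (7), with either of these distributions, let $s\to0$ and $s\sqrt{d/2}\to x\in(0,\infty)$. Every sequence of estimators $\hat g$ of $g=\varphi_1-\varphi_2$, biased or not, satisfies*

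$$\liminf\ \sup_\theta\frac{\mathrm E(\hat g-g)^2}{\sigma_*^2}\ge\rho(x).$$

*Proof.* We use the van Trees argument [13], moving the parameters in a direction that leaves the products $N_k\varphi_k$ fixed.

Give the components of $\tau$ independent centred Gaussian priors of variance $1/(2x)$. Put $\varphi_k=\varphi e^{\psi_k}$, where $\varphi=s^{-2}$ and the $\psi_k$ are independent centred Gaussians of variance $s$. In this proof $\mathrm E$ includes the average over the prior. Since $s^2|\tau|^2\to x$ in probability, Eq. (8) gives

$$\mathrm E\,\sigma_*^2=\frac{2s^2\varphi^2}{1+x}\,(1+o(1)).\tag{10}$$

Integrate out $\tau$. Given $N=(N_1,N_2)^T$, the $d-1$ pairs $(u_{1i},u_{2i})$ are independent centred Gaussians with covariance $\Sigma=1+NN^T/(2x)$. Call their joint density $p(u|N)$.

Replace the variables $N_k$ by $\bar y_k=N_k\varphi_k$. If $f$ is the density of the normalizations, the joint density of $(\psi,\bar y,y,u)$ is

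$$p\propto p(u|N)\prod_{k=1,2}e^{-\psi_k^2/2s}\,\frac{f(N_k)}{\varphi_k}\,e^{-(y_k-\bar y_k)^2/2}.$$

Let $\partial=\partial_{\psi_1}-\partial_{\psi_2}$, taken at fixed $\bar y,y,u$. Then $\partial N=(-N_1,N_2)^T$ and

$$\partial\ln p=-\frac{\psi_1-\psi_2}s+\big[\ell(N_1)-\ell(N_2)\big]+\partial\ln p(u|N),\qquad\ell(N)=-1-\frac{Nf'(N)}{f(N)}.$$

The three terms are centred and uncorrelated. The first has variance $2/s$. For either density the second has variance $(2+o(1))/s^2$.

The third has conditional variance $\frac12(d-1)\operatorname{tr}[(\Sigma^{-1}\partial\Sigma)^2]$. The trace is continuous and polynomially bounded in $N$. At $N=(1,1)^T$, in the basis $(1,\pm1)/\sqrt2$, we have $\Sigma=\operatorname{diag}(1+1/x,1)$, while $\partial\Sigma$ is off-diagonal with entries $-1/x$. The conditional variance at this point is thus $(d-1)/[x(1+x)]$. Using $s^2d\to2x^2$ and adding the three variances,

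$$\mathrm E(\partial\ln p)^2=\frac2{s^2}\,\frac{1+2x}{1+x}\,(1+o(1)).$$

We may assume $\mathrm E(\hat g-g)^2<\infty$. The density $p$ is continuously differentiable in $\psi$ and has Gaussian decay, so integration by parts gives

$$\mathrm E\big[(\hat g-g)\,\partial\ln p\big]=\mathrm E\,\partial g=\mathrm E(\varphi_1+\varphi_2)\ge2\varphi .$$

By the Cauchy–Schwarz inequality,

$$\mathrm E(\hat g-g)^2\ge2s^2\varphi^2\,\frac{1+x}{1+2x}\,(1+o(1)).$$

The supremum in the theorem is at least the ratio of this average to the average (10). ∎

## 5 Exactly Unbiased Fitting

A linear fit with given weights has the form $Wm$, with $WX=1$. Bias arises only when $W$ is correlated with the error in $m$. We will show that this correlation can be removed exactly, although each normalization is realized only once.

**Theorem 2.** *In the model (2), suppose that each $N_k$ is either bounded and strictly positive, or Gaussian. From $m$, without knowing $\theta$, one can generate twins $m',m''$ as in Eq. (12) below, with*

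$$\mathrm E[m''|m]=m,\qquad\mathrm E[m''|m']=t .$$

*Consequently, for every measurable $W$ of at most polynomial growth with $W(m')X=1$, we have $\mathrm E[W(m')m'']=\theta$ for all $\theta$.*

### 5.1 Twin replicas

The construction is made independently for each experiment, so we drop the index $k$. Suppose that we can draw a pair $(R,Q)$, independently of the data, with $R$ bounded, $Q$ integrable and

$$\mathrm E[NQ\,f(NR)]=\mathrm E[f(NR)]\qquad\text{for all bounded measurable }f.\tag{11}$$

This says that $\mathrm E[NQ|NR]=1$. Taking $f=1$ also gives $\mathrm EQ=1$.

Choose a constant $\kappa>\sup R^2$, draw an independent standard Gaussian vector $z$, and set

$$m'=Rm+\sqrt{\kappa-R^2}\,z,\qquad m''=Q\Big(m-\frac{Rz}{\sqrt{\kappa-R^2}}\Big).\tag{12}$$

Then $\mathrm E[m''|m]=m$. Moreover $m'=NRt+\epsilon'$ and $m''=NQt+\epsilon''$, where

$$\epsilon'=R\epsilon+\sqrt{\kappa-R^2}\,z,\qquad\epsilon''=Q\Big(\epsilon-\frac{Rz}{\sqrt{\kappa-R^2}}\Big).\tag{13}$$

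Given $(N,R,Q)$, these two vectors are jointly Gaussian, centred and uncorrelated, hence independent. The covariance of $\epsilon'$ is $\kappa$ times the unit matrix whatever the value of $R$, so $\epsilon'$ is independent of $(N,R,Q,\epsilon'')$. Therefore

$$\mathrm E[m''|NR,\epsilon']=\mathrm E[NQ|NR]\,t=t.\tag{14}$$

The twin $m'$ is a function of $NR$ and $\epsilon'$, and different experiments are independent, so $\mathrm E[m''|m']=t$. Polynomial growth makes $W(m')m''$ integrable, and its mean is $\mathrm E[W(m')X\theta]=\theta$. It remains to solve Eq. (11).

### 5.2 Bounded normalizations

If $N$ has distribution $\mu(dN)$, draw $R$ from the size-biased distribution $R\,\mu(dR)$ and put $Q=1/R$. Let $\tilde N$ be an independent copy of $N$. Exchanging the two copies gives

$$\mathrm E\Big[\frac NRf(NR)\Big]=\mathrm E[Nf(N\tilde N)]=\mathrm E[\tilde Nf(N\tilde N)]=\mathrm E[f(NR)],$$

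which is Eq. (11).

### 5.3 Gaussian normalizations

A Gaussian is neither positive nor bounded, so a different argument is needed. We first construct a random variable $Y\in[-1,1]$, independent of $N$, such that

$$\mathrm E[Nf(NY)]=\mathrm E[f(N)].\tag{15}$$

The moments $\mu_j=\mathrm EN^j$ are positive. Define a linear functional on polynomials by $\mathcal L(y^j)=\mu_j/\mu_{j+1}$. Every polynomial $q$ can be written as $q(y)=\mathrm E[Nf(yN)]$ with $f$ a polynomial, and then $\mathcal Lq=\mathrm Ef(N)$. We claim that $\mathcal Lq\ge0$ whenever $q\ge0$ on $[-1,1]$.

Let $h(y,v)=\mathrm Ef(y+\sqrt v\,Z)$, with $Z$ a standard Gaussian. This is a polynomial solution of the heat equation $h_v=\frac12h_{yy}$. Gaussian integration by parts gives

$$q(y)=(h+s^2y\,h_y)(y,s^2y^2).$$

By the minimum principle, the minimum of $h$ over the region $s^2y^2\le v\le s^2$ is attained on the parabola $v=s^2y^2$. At that point $h$ cannot decrease as $y$ moves towards zero, so $yh_y\le0$ and hence $h\ge q(y)\ge0$. It follows that $\mathcal Lq=h(1,s^2)\ge0$, as claimed.

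Since $\mathcal L1=1$, the Weierstrass and Riesz theorems show that $\mathcal L$ is the expectation over some $Y\in[-1,1]$. Eq. (15) then holds for polynomials. Both sides are integrals against finite measures with Gaussian tails, which are determined by their moments. Thus it holds for all bounded measurable $f$.

Now draw a Poisson variable $\nu$ of mean $\lambda>0$ and independent copies $Y_0,Y_1,\dots$ of $Y$, and set

$$R=e\,Y_1\cdots Y_\nu,\qquad Q=\nu/\lambda .$$

Weighting a Poisson distribution by $\nu/\lambda$ shifts it by one. Hence

$$\mathrm E[NQf(NR)]=\mathrm E[Nf(NY_0R)]=\mathrm E[f(NR)],$$

where the last step is Eq. (15) at fixed $R$. This completes the proof of Theorem 2. ∎

The factor $e$ is a convenience: with $\lambda=1+s^{-2}$, both $R$ and $Q$ have mean one and variance $O(s^2)$.

### 5.4 Other multiplicative uncertainties

Ref. [1] closes by suggesting a general bias-free treatment of multiplicative systematics. Let $m=Nt+\epsilon$, where $\epsilon$ is Gaussian with known covariance $C$. Let $N$ be an independent diagonal matrix whose entries are bounded, strictly positive and of mean one, with any known joint distribution $\mu$.

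For each data point $j$, draw an independent diagonal matrix $R^{(j)}$ from $N_{jj}\,\mu(dN)$. Put $R=\prod_jR^{(j)}$ and $Q=\operatorname{diag}(1/R^{(j)}_{jj})$. The argument of Sect. 5.2, applied to the factor $R^{(j)}$, gives $\mathrm E[N_{jj}Q_{jj}|NR]=1$.

Choose $\kappa$ so large that $C_R=\kappa-RCR\succeq1$ always, and draw a centred Gaussian $z$ with covariance $C_R$. The twins

$$m'=Rm+z,\qquad m''=Q(m-CRC_R^{-1}z)$$

again have conditionally uncorrelated additive errors, the first of covariance $\kappa$. The conclusions of Theorem 2 follow as before. We prove no variance bound in this generality.

## 6 Choosing the Weights

Theorem 2 leaves us free to choose $W$ on grounds of variance alone. Throughout this section the normalizations are regular, and we use the twins of Sect. 5.2 with $\kappa=4$. The result of the fit is the replica average

$$\hat\theta=\mathrm E\big[W(m')m''\,\big|\,m\big].\tag{16}$$

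Write $N_k/R_k=1+s_k\eta_k$, with $\eta_k=0$ if $s_k=0$. Then

$$m''-t=U\eta+\epsilon''.\tag{17}$$

The distribution of $R_k$ has density at most $3/2$ relative to that of $N_k$. Every moment of $\eta_k$ and of $(R_k-1)/s$ is therefore bounded by an absolute constant. Given $N$ and $R$, the components of $\epsilon_k''$ have variance $4/[R_k^2(4-R_k^2)]\le5$.

### 6.1 Any number of experiments

The simplest choice is to fit $m''$ by least squares with the covariance matrix

$$\hat V_k=1+s_k^2\,m_k'm_k'^T.\tag{18}$$

With $m$ in place of both twins, this is the prescription that causes the d'Agostini bias.

**Theorem 3.** *Suppose that the normalizations are regular and $s\sqrt d\le1$. The fit (16) with the weights (18) is exactly unbiased, and*

$$\mathrm E\,(c^T\hat\theta-c^T\theta^*)^2\le C\,s^2d\,\sigma_*^2 ,$$

*where $C$ is an absolute constant, independent of $K$, $p$, $X$, $\theta$ and $c$.*

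*Proof.* The vector $a=W^Tc$ minimizes $a^T\hat Va$ subject to $X^Ta=c$. In particular $|a|^2\le a^{0T}\hat Va^0$, so $W$ has polynomial growth and Theorem 2 applies.

Write $\|y\|_k^2=y_k^TV_ky_k$ and define

$$1+\omega_k=\max\{N_kR_k,(N_kR_k)^{-1}\}^2\,(1+s_k|\epsilon_k'|)^2 .$$

The triangle inequality gives $(1+\omega_k)^{-1}V_k\preceq\hat V_k\preceq(1+\omega_k)V_k$. Each $L^q$ norm of $\omega_k$ is at most $C_qs\sqrt d$.

If $X^Tv=0$, then $v^T\hat Va=v^TVa^*=0$. Thus $\|a-a^*\|_V^2=(a-a^*)^T(V-\hat V)a$, and so

$$\|a-a^*\|_V^2\le\sum_k\omega_k^2\|a\|_k^2.\tag{19}$$

To separate $\omega_k$ from $a$, let $\hat V^{(k)}$ be $\hat V$ with its $k$th block replaced by $V_k$. The corresponding minimizer $a^{(k)}$ is independent of all the random variables of experiment $k$. For $v=a-a^{(k)}$, the same orthogonality gives

$$v^T\hat V^{(k)}v=v_k^T(V_k-\hat V_k)a_k,\qquad v^T\hat Vv=v_k^T(V_k-\hat V_k)a_k^{(k)} .$$

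Keeping only the $k$th block on each left-hand side, we find

$$\|a-a^{(k)}\|_k\le\omega_k\|a\|_k,\qquad\|a-a^{(k)}\|_k\le\omega_k(1+\omega_k)\|a^{(k)}\|_k.\tag{20}$$

The first inequality implies $a_k^T\hat V_ka_k\ge(1+\omega_k)^{-3}\|a^{(k)}\|_k^2$. By independence and Jensen's inequality,

$$\sum_k\mathrm E\|a^{(k)}\|_k^2\le C\,\mathrm E\,a^T\hat Va\le C\,\mathrm E\,a^{*T}\hat Va^*\le C'\sigma_*^2.\tag{21}$$

The second implies $\|a\|_k\le(1+\omega_k)^2\|a^{(k)}\|_k$. Inserting this in Eq. (19), and using independence again,

$$\mathrm E\|a-a^*\|_V^2\le Cs^2d\,\sigma_*^2.\tag{22}$$

Now $c^T(\hat\theta-\theta^*)=\mathrm E[(a-a^*)^T(m''-t)|m]$. Condition on all the $N_kR_k$ and $\epsilon_k'$, which determine $a$. By Eqs. (14) and (17), the blocks of $m''-t$ are then independent and centred, with covariances at most $\chi_kV_k$, where $\chi_k=5+\mathrm E[\eta_k^2|N_kR_k]$. The required mean square is therefore at most

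$$\sum_k\mathrm E\,\chi_k\|a-a^*\|_k^2\le2\sum_k(\mathrm E\chi_k)\,\mathrm E\|a^{(k)}-a^*\|_k^2+2\sum_k\mathrm E\,\chi_k\|a-a^{(k)}\|_k^2 .$$

The last sum is at most $Cs^2d\,\sigma_*^2$ by Eqs. (20) and (21). In the other sum we use $\|a^{(k)}-a^*\|_k\le\|a-a^*\|_k+\|a-a^{(k)}\|_k$, and Eqs. (20)–(22) give the same bound. ∎

### 6.2 Attaining the limit

When $x$ is not small, Sect. 3.2 shows that we must allow for the noise absorbed into $t_0$. Its size is described by the known $K\times K$ matrix

$$L_{kl}=s_ks_l\big(\delta_{kl}\operatorname{tr}\Pi_{kk}-\|\Pi_{kl}\|_F^2\big),$$

where $\Pi_{kl}$ are the blocks of $\Pi$ and $\|\cdot\|_F$ is the Frobenius norm. For any $\beta\in\mathbb R^K$, let $B$ be the matrix which multiplies the $k$th block by $s_k\beta_k$. Then $\beta^TL\beta=\|PB\Pi\|_F^2$. Since $B$ is symmetric, $2\|PB\Pi\|_F^2\le\|B\|_F^2\le s^2d|\beta|^2$, and so

$$0\preceq L\preceq x^2.\tag{23}$$

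The weights are computed from $m'$ in two steps. A subscript $+$ on a symmetric matrix means that its negative eigenvalues are replaced by zero.

First we determine $t_0$, letting the normalizations float. With $D=\operatorname{diag}(\operatorname{tr}P_{kk})$ and $\mathbf 1=(1,\dots,1)^T$, set

$$\Gamma=\big([m']^TP[m']-4D\big)_+,\qquad w=\operatorname*{arg\,min}_{w\in[1/4,4]^K}\Big\{w^T\Gamma w+\frac{|w-\mathbf 1|^2}{s^2}\Big\},\qquad t_0=\Pi[m']w.\tag{24}$$

The minimization is strictly convex, so its solution is unique.

Second, with $\hat U=[t_0]S$, set

$$\hat H=\big(\hat U^TP\hat U-4L\big)_+,\qquad W=(X^TX)^{-1}X^T\Big(1-\hat U(\alpha+\hat H)^{-1}\hat U^TP\Big).\tag{25}$$

With $\alpha=1$ and without the subtraction of $4L$, this would be the usual fit at the given $t_0$. As the variance of $c^T\hat\theta$ we quote

$$\hat\sigma^2=|a^0|^2+\hat\beta^T(\hat H+L+\alpha^2)\hat\beta,\qquad\hat\beta=(\alpha+\hat H)^{-1}\hat U^Ta^0,\tag{26}$$

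or its average over replicas.

**Theorem 4.** *Suppose that the normalizations are regular, that $x\le\bar x$ and that $1\le\alpha\le1+\bar x$. Put $\delta=sd^{1/4}$. The fit (16) with the weights (25) is exactly unbiased. There is a constant $C$, depending only on $K$ and $\bar x$, such that for all $X$, $\theta$ and $c$*

$$\Big|\operatorname{Var}[c^T\hat\theta]-|a^0|^2-\beta^T(H+L+\alpha^2)\beta\Big|\le C\delta\sigma_*^2,\tag{27}$$

$$\mathrm E\,\big|\hat\sigma^2-\operatorname{Var}[c^T\hat\theta]\big|\le C\delta\sigma_*^2 ,\tag{28}$$

*with $\beta$ as in Eq. (3). For the choice $\alpha=1+x$,*

$$\operatorname{Var}[c^T\hat\theta]\le\big(\rho(x)+C\delta\big)\,\sigma_*^2.\tag{29}$$

Since $\delta^2=\sqrt2\,xs$, the error terms vanish as $s\to0$ at fixed $x$. Theorems 1 and 4 therefore determine the worst-case factor exactly. No bound on $|t|$ or on the conditioning of $X$ is needed.

### 6.3 Computing the variance

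We now prove Theorem 4. The matrix $W$ has polynomial growth and $WX=1$, so Theorem 2 gives unbiasedness. Scale $c$ so that $\sigma_*=1$. By Eq. (5), $|\beta|\le1$.

We write $O(\varepsilon)$ for a random quantity whose norm is at most $C\varepsilon$ in $L^q$ for each finite $q$, with $C$ depending only on $q$, $K$ and $\bar x$. Such estimates multiply, by Hölder's inequality. Recall that a centred quadratic form in a standard Gaussian vector is of the order of the Frobenius norm of its matrix. Note also that $s\le\delta\le\sqrt2\,\bar x$.

Let $\mathcal A$ be the span of the columns of $P[t]$. This is a non-random space of dimension at most $K$. Let $P_0$ project onto it, and put $P_1=P-P_0$, so that $P_1U=0$.

**The value of $t_0$.** Put $A=P[t]\operatorname{diag}(N_kR_k)$, so that $P[m']=A+P[\epsilon']$. Define

$$\zeta=2\|P_0[\epsilon']\|^2+\big\|[\epsilon']^TP[\epsilon']-4D\big\|=O(\sqrt d).$$

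For every $w$ the cross term satisfies

$$2\big|w^TA^T[\epsilon']w\big|\le\tfrac12|Aw|^2+2\|P_0[\epsilon']\|^2|w|^2 .$$

Thus $[m']^TP[m']-4D$ lies between $\frac12A^TA-\zeta$ and $\frac32A^TA+\zeta$. Taking the positive part adds at most $\zeta$, so

$$\tfrac12A^TA-\zeta\preceq\Gamma\preceq\tfrac32A^TA+2\zeta .$$

The point $w_k^\circ=1/(N_kR_k)$ is allowed in Eq. (24). It satisfies $Aw^\circ=Pt=0$ and $w^\circ-\mathbf 1=O(s)$. Comparing the minimizer $w$ with this point gives

$$\tfrac12|Aw|^2+|w-\mathbf 1|^2/s^2=O(\sqrt d).$$

Hence $s|Aw|$ and $|w-\mathbf 1|$ are both $O(\delta)$.

The matrix $\Lambda=\operatorname{diag}(w_kN_kR_k)$ therefore equals $1+O(\delta)$, and its diagonal entries always lie in $[1/16,9]$. From Eq. (24),

$$t_0=[t]\Lambda\mathbf 1+\Pi\epsilon'+\big(\Pi[\epsilon'](w-\mathbf 1)-Aw\big).$$

Since $s|\epsilon'|=O(1)$, it follows that

$$\hat U=U\Lambda+\Phi,\qquad\Phi=F+O(\delta),\qquad F=[\Pi\epsilon']S=O(1).\tag{30}$$

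We have $F\beta=B\Pi\epsilon'$ for every $\beta$, so $F^TPF$ has mean $4L$. Its entries are quadratic forms in $\epsilon'$ whose matrices have Frobenius norm at most $s^2\sqrt d=\delta^2$. Also $F^Ty=O(s)$ for each non-random unit vector $y$. Consequently

$$\Phi^TP_1\Phi=4L+O(\delta),\qquad\big\|\Phi^T\text{ restricted to }\mathcal A+\mathbb Ra^0\big\|=O(\delta).\tag{31}$$

**The weights.** Put $\hat A=P_0\hat U=PU\Lambda+P_0\Phi$. Then $\hat U^TP\hat U=\hat A^T\hat A+\Phi^TP_1\Phi$. By Eq. (31), and since $\hat A^T\hat A\succeq0$,

$$\hat H=\hat A^T\hat A+\Delta,\qquad\Delta=O(\delta).$$

The vector $a=W^Tc=a^0-P\hat U\hat\beta$ splits as

$$a=\tilde a-P_1\Phi\hat\beta,\qquad\tilde a=a^0-\hat A\hat\beta\in a^0+\mathcal A .$$

Since $\hat A^T\hat A=\hat U^T\hat A$, the definition of $\hat\beta$ becomes

$$(\alpha+\Delta)\hat\beta=\Lambda U^T\tilde a+\Phi^T\tilde a.\tag{32}$$

The matrix $U$ may be arbitrarily large, so we first need bounds that do not involve its norm. The vector $a^0-a^*$ lies in $\mathcal A$, which gives

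$$\hat U^Ta^0=\Lambda U^Ta^*+\Phi^Ta^*+\hat A^T(a^0-a^*).$$

The vectors $a^*$, $U^Ta^*$ and $a^0-a^*$ all have length at most one. The matrix $M=\alpha+\hat H$ satisfies $M\succeq1$ and $\hat A^T\hat A\preceq(1+\|\Delta\|)M$. Hence $\hat AM^{-1/2}=O(1)$ and $M^{-1/2}\hat U^Ta^0=O(1)$. It follows that $\hat\beta$, $\hat A\hat\beta$ and $\tilde a$ are all $O(1)$. Eq. (32) and $\|\Lambda^{-1}\|\le16$ then give $U^T\tilde a=O(1)$.

With these bounds, Eqs. (31) and (32) give $\alpha\Lambda\hat\beta=U^T\tilde a+O(\delta)$. Set $v=\tilde a-\bar a\in\mathcal A$ and $\gamma=\Lambda\hat\beta-\beta$. Using Eqs. (3) and (4), we obtain

$$\alpha\gamma=U^Tv+O(\delta),\qquad v=-PU\gamma+O(\delta).$$

Take the scalar product of the second equation with $v$ and insert the first:

$$|v|^2+\alpha^{-1}|U^Tv|^2\le O(\delta)\,\big(|v|+|U^Tv|\big).$$

Thus $\|v\|_V$, $\gamma$ and $\hat\beta-\beta$ are all $O(\delta)$. Using Eq. (30) and $U^TP_1=0$, we conclude that

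$$a=\bar a-P_1B\Pi\epsilon'+r,\qquad\|r\|_V=O(\delta),\tag{33}$$

where $B$ is now built from the vector $\beta$ of Eq. (3).

**The replica average.** The auxiliary variables $R,z$ are independent of $N,\epsilon$, so

$$c^T(\hat\theta-\theta)=\mathrm E[a^T(m''-t)|N,\epsilon].$$

We take the three terms of Eq. (33) in turn. The first gives $\bar a^T(m-t)=\bar a^T\epsilon+\alpha\beta^T\xi$.

The second gives the average of $-\epsilon'^T\Omega\,\epsilon''$, with $\Omega=\Pi BP_1$. Since $\mathrm ER_k=1+s_k^2$, Eq. (13) shows that

$$\mathrm E[\epsilon_k'\epsilon_l''^T|N,\epsilon]=\begin{cases}\epsilon_k\epsilon_k^T-1,&k=l,\\(1+s_k^2)\,\epsilon_k\epsilon_l^T,&k\ne l.\end{cases}$$

The unit matrices do not contribute, because $\operatorname{tr}\Omega=0$. The factors $s_k^2$ contribute a traceless quadratic form of Frobenius norm at most $s^2x$. Replacing $P_1$ by $P$ adds a traceless form of Frobenius norm at most $s\sqrt K$. This term is therefore $-\epsilon^T\Pi BP\epsilon+O(\delta)$.

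For the third, Eq. (17) gives $r^T(m''-t)=(U^Tr)^T\eta+r^T\epsilon''$. This is $O(\delta)$, because given $N,R,\epsilon'$ the vector $r$ is fixed and $\epsilon''$ is a centred Gaussian with covariance at most 5. Averaging cannot increase an $L^q$ norm. Altogether,

$$c^T(\hat\theta-\theta)=\bar a^T\epsilon+\alpha\beta^T\xi-\epsilon^T\Pi BP\epsilon+O(\delta).\tag{34}$$

The three explicit terms are centred and uncorrelated. Their variances are $|a^0|^2+\beta^TH\beta$, $\alpha^2|\beta|^2$ and $\beta^TL\beta$, the last because $\Pi\epsilon$ and $P\epsilon$ are independent. This proves Eq. (27).

Next, $\hat A\hat\beta=PU\beta-v$, so $\hat\beta^T\hat H\hat\beta=\beta^TH\beta+O(\delta)$. Together with $\hat\beta-\beta=O(\delta)$, this proves Eq. (28).

Finally take $\alpha=1+x$ and use $L\preceq x^2$. Compare Eq. (27) with Eq. (5) in a basis that diagonalizes $H$. For an eigenvalue $h$, with $y=1/(h+\alpha)$, the ratio of the corresponding terms is

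$$\frac{(h+1)(h+x^2+\alpha^2)}{(h+\alpha)^2}=1+2x^2y-x^2(1+2x)y^2\le1+\frac{x^2}{1+2x}=\rho(x).$$

This proves Eq. (29). ∎

Equality holds at $h=x$, which is the configuration used in Sect. 4.

The proofs of Theorems 3 and 4 also show that a single pair of twins gives a variance $O(\sigma_*^2)$. An average over $N_{\rm rep}$ pairs is thus exactly unbiased, and its variance exceeds that of Eq. (16) by $O(\sigma_*^2/N_{\rm rep})$. The spread of these replicas measures only this Monte Carlo error. For the weights (25), the uncertainty of the fit is given by Eq. (26).

Table 1 collects the results.

| Method | Bias | Error relative to $\sigma_*^2$ | Conditions for the third column |
|---|---|---|---|
| Any | unrestricted | at least $\rho(x)-o(1)$ in the worst case | model (7), $s\to0$ |
| $t_0$ | nonzero, Eq. (6) | can be about $x^2/4$ at large $x$ | model (7), $s\to0$ |
| Twins, Eq. (18) | zero | $1+O(x)$ | regular, $s\sqrt d\le1$, any $K$ |
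| Twins, Eq. (25) | zero | at most $\rho(x)+O(\sqrt s)$ | regular, $\alpha=1+x$, $K$ and $x$ bounded |

*Table 1: Bias and mean square error of the methods discussed. For large $x$, $\rho(x)\simeq x/2$.*

## 7 Implications for PDF Determination

The normalization uncertainties tabulated in Ref. [1] are about 2% for most deep-inelastic data and reach 15% for Drell–Yan data. The relevant $d$ is the number of parameter combinations constrained by one experiment. It cannot exceed either the number of points in that experiment or the number of parameters.

For orientation, $s=2\%$ and $d=50$ give $\rho\simeq1.01$, while $s=10\%$ and $d=200$ give $\rho=4/3$. These are values of the limiting formula. We have not optimized the constants in the error terms or made a fit to real data.

The worst case requires experiments that overlap in many directions, each measured with a poor signal-to-noise ratio. Eq. (27) provides a test for this. With $\alpha=1$, the relative excess variance is at most the largest eigenvalue of $(1+H)^{-1}L$, up to $O(\delta)$. When that eigenvalue is small, the twin fit is both exactly unbiased and nearly ideal.

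Our results assume a linear theory, as for deep-inelastic structure functions with PDFs expanded in a fixed basis. The identity $\mathrm E[m''|m']=t$ holds for any theory, including hadronic observables and neural network parametrizations. A nonlinear fit has an additional bias due to its curvature, however, which twin replicas alone do not remove.

## 8 Conclusions

For linear fits with Gaussian additive errors, the bias caused by normalization uncertainties of known distribution can be removed exactly, with weights that still adapt to the data. This requires no iteration, and holds both for Gaussian and for bounded positive normalizations.

The precision of the ideal fit cannot always be recovered. For regular normalizations and a fixed number $K\ge2$ of experiments, the best variance that can be guaranteed as $s\to0$ at fixed $x=s\sqrt{d/2}$ is $(1+x)^2/(1+2x)$ times the ideal one. An exactly unbiased fit with a consistent error estimate attains this value, so in this worst-case sense freedom from bias costs nothing.

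Two questions remain open. We have not proved the variance bounds of Sect. 6 for untruncated Gaussian normalizations, which can come arbitrarily close to zero. We also do not know whether the sharp factor persists when the number of experiments grows rapidly as $s\to0$; in that regime Theorem 3 covers small $x$.
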